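\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title[Optimal Rates for Semimartingale PCA]{Optimal Rates for Semimartingale Principal Component Analysis of Stochastic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the finite-dimensional invariant manifold of a stochastic PDE, and of its splitting into volatility and drift directions, from one noisy trajectory sampled at $n$ times and $N$ locations. Ohashi and Simas proved consistency for errors with vanishing quadratic variation. We remove this restriction, together with their conditions on eigenvalues and eigenvectors, and we determine the minimax rates. For the natural parametrization of the manifold and errors with summable covariances, the splitting costs $n^{-3/2}+(nN)^{-3/8}$ in addition to the rate for the manifold itself. This is much faster than the rate for the quadratic variation operator whose range is being estimated. The coefficients are only assumed to be Lipschitz, and no ellipticity is needed. We also find the minimax rate for the volatility space when the parametrization is unknown.
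\end{abstract}

\maketitle
\tablecontents

\section{Introduction}
Forward rate curves and other space-time data are commonly modelled by a stochastic PDE
\begin{equation}\label{spde}
dr_t=\big(Ar_t+F(r_t)\big)dt+\sum_{j=1}^m\sigma^j(r_t)\,dB^j_t
\end{equation}
in a Sobolev space $E$. If the equation has an affine realization, its solution stays on moving affine manifolds $\phi_t+V$, where $V$ is finite-dimensional. This space splits as $V=\cQ\oplus\cN$. The volatility space $\cQ$ is the range of the quadratic variation operator $Q$ of $r$, while $\cN$ is reached only through the drift.

Ohashi and Simas \cite{OS} showed that a principal component analysis (PCA) of the levels of the data, followed by a PCA of their quadratic variation, recovers both spaces from one trajectory sampled on an $n\times N$ grid. Their main result \cite[Theorem 6.1]{OS} gives consistency without a rate. It requires the observation error to have vanishing realized quadratic variation, which excludes white noise. It also assumes that a limiting covariance matrix has simple eigenvalues, imposes three conditions on the sample eigenvectors, and takes $\phi$ as known. The purpose of this article is to find out how accurately the splitting can be estimated, and to do so under weaker hypotheses.

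\subsection{Contributions}
We keep the two-step scheme of \cite{OS}, but apply it to smoothed block averages and use second differences in the second step. The error enters only through a number $\delta$ such that $\delta^2$ bounds its average absolute covariance. The hypotheses of \cite{OS} give $\delta=(nN)^{-1/2}$, and so does white noise.

Theorem \ref{main} shows that $\dim V$, $\dim\cQ$, the spaces $V,\cQ,\cN$ and the operator $Q$ are consistently estimated whenever $\delta\to0$. Conditions (A2), (D4) and (Q1)--(Q5) of \cite{OS}, and four of the six parts of (D3), are not needed. Suppose further that $V\subset H^s$ with $s>1$ and that $\phi$ solves the equation without noise. Put $\mathfrak a=\delta^{2(s-1)/(2s+1)}+N^{1-s}$. The errors in the norm of $E$ then have the following orders:
\[
V:\ \mathfrak a,\qquad\quad (\cQ,\cN):\ \mathfrak a+n^{-3/2}+\delta^{3/4},\qquad\quad Q:\ \mathfrak a+n^{-1/2}+\delta^{2/5}.
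\]
Rougher parametrizations are covered as well. Theorem \ref{unknown} estimates $\cQ$ when $\phi$ is unknown, a case in which $V$ is not identifiable. Theorem \ref{lower} proves that these rates are minimax, with no logarithmic loss and no relation imposed between $n$, $N$ and $\delta$. By Theorem \ref{lower2}, if there are at least three volatility factors, the term $n^{-3/2}+\delta^{3/4}$ persists even when $A$, $\phi$ and $V$ are all known.

The rate for the splitting is the main point. The term $\mathfrak a$ is the familiar rate for estimating a derivative \cite{Stone}, plus a discretization error. The rate for $Q$ is optimal over our class of errors; for independent errors, volatility can be estimated faster \cite{GJ}.

Let us compare this with the later literature. High-frequency PCA and factor analysis were developed by A\"it-Sahalia and Xiu \cite{AX1,AX2} and Pelger \cite{Pelger}, and under noise by Chen, Mykland and Zhang \cite{CMZ}. These methods concern factors with non-null quadratic variation. For stochastic PDEs, Benth, Schroers and Veraart \cite{BSV} and Schroers \cite{S1,S2} estimate $Q$ at rate $n^{-1/2}$ from noiseless data, which yields the same rate for its eigenspaces. They need no finite-dimensional realization, and \cite{S1,S2} allow jumps. Christensen, Nielsen and Podolskij \cite{CNP} obtain the rate $n^{-1/2}$ for quadratic variation matrices of low rank. Tests for the rank of the spot volatility are given in \cite{JP,FP,RW,Steck}. Of these, the closest to our work are Rei\ss{} and Winkelmann \cite{RW}, who show that small eigenvalues can be detected at fast rates, and Steck \cite{Steck}, who recentres the increments to reduce the effect of a H\"older drift on them. Parametric inference for hypoelliptic diffusions \cite{DS,IBG} uses the different scales of rough and smooth coordinates, but takes the splitting as given. We know of no earlier result giving the optimal rate for the splitting itself.

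The drift affects the null eigenvalues of a realized covariance through its square, but it affects the eigenspaces through its product with the martingale part. For second differences at step $h$, a direct estimate bounds this product by $h$. We obtain $h^{3/2}$ although $F$ need not be differentiable. The proof writes the conditional mean of the product as a telescoping sum, following Gordin's martingale approximation \cite{Gordin}. We also borrow pre-averaging from \cite{JLMPV} and higher-order differences from \cite{IL}.

\subsection{Organization of the paper}
Section \ref{prelim} states the hypotheses and three preliminary lemmas. Section \ref{second} analyses second differences. Section \ref{estimation} constructs the estimators and proves the upper bounds. Section \ref{optimality} proves the lower bounds, one of which uses a property of Brownian motion established in the Appendix.

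\section{Assumptions and Preliminary Results}\label{prelim}

\subsection{Notation}
Time and space are both rescaled to $[0,1]$. We take $E=H^1(0,1)$ with $\|f\|^2=f(0)^2+\int_0^1f'(x)^2dx$. Nothing changes if \eqref{spde} is posed on the subspace $\{f(0)=0\}$, as in \cite{OS}. We write $u\otimes v=\langle v,\cdot\rangle u$ and $u^{\otimes2}=u\otimes u$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{(2)}$ is the Hilbert--Schmidt norm and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue, with $\lambda_0=\infty$. Moment norms are denoted by $\|\cdot\|_{\LL^q}$.

Let $P_U$ be the orthogonal projection of $E$ onto a finite-dimensional subspace $U$, and set
\[
\rho(U,U')=\|P_U-P_{U'}\|.
\]
For subspaces of a given dimension, $\rho(U,U')=\|(I-P_U)P_{U'}\|$, and $\rho$ is equivalent to the metric $D$ of \cite{OS}. In particular, if $R$ is linear and $\|(R-I)|_U\|<1$, then
\begin{equation}\label{move}
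\rho(RU,U)\le\|(R-I)|_U\|.
\end{equation}
Limits are taken as $n\to\infty$, with $N=N_n\to\infty$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

\subsection{The invariant manifold and the observations}
In \eqref{spde}, $A$ generates a $C_0$-semigroup, $F$ and the $\sigma^j$ are Lipschitz, $B$ is a standard Brownian motion and $r_0\in\dom A$ is deterministic. We observe
\[
X_{il}=r_{i/n}(l/N)+\varepsilon_{il},\qquad 0\le i<n,\quad 1\le l\le N.
\]

\noindent\textbf{(H1)} There are a $d$-dimensional space $V\subset E$ and $\phi\in C^1(\R_+;E)$, with $r_0\in\phi_0+V$, such that every solution started in $\phi_t+V$ lies in $\phi_{t+u}+V$ at all times $u\ge0$. With $Y=r-\phi$, the operator $\Gamma=\int_0^1Y_t^{\otimes2}dt$ has rank $d$ a.s.

\medskip
\noindent\textbf{(H2)} The errors are independent of $r$. For a constant $L$ and a known sequence $0\le\delta=\delta_n\to0$,
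\[
\frac1{(nN)^2}\sum_{i,l,i',l'}\big|\E\,\varepsilon_{il}\varepsilon_{i'l'}\big|\le L\delta^2 .
\]

\begin{remark}
(H1) follows from (A1) and (D1) of \cite{OS}. The fourth and sixth parts of their (D3) give (H2) with $\delta=(nN)^{-1/2}$. An error of bounded variance which is white in time and arbitrarily correlated in space satisfies (H2) with $\delta=n^{-1/2}$. This includes the noise which disturbs the simulation in \cite[Section 7.3]{OS}.
\end{remark}

The next lemma is due to Tappe \cite[Theorem 2.11]{Tappe} for $m=1$ and $C^1$ coefficients. We recall his argument, which applies unchanged.

\begin{lemma}\label{structure}
For $f\in\phi_t+V$ we have $f\in\dom A$, $\sigma^j(f)\in V$ and $Af+F(f)-\phi'_t\in V$. The map $t\mapsto A\phi_t$ is continuous.
\end{lemma}
\begin{proof}
Since $\dom A^*$ is dense, there is a bounded projection $\pi$ onto $V$ whose adjoint has range in $\dom A^*$. Start the equation at $f$. For $\xi\in\dom A^*$, the It\^o process $\langle(I-\pi^*)\xi,r_u-\phi_{t+u}\rangle$ vanishes, so its continuous coefficients vanish at $u=0$. Hence $(I-\pi)\sigma^j(f)=0$ and
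\[
\langle A^*\xi,f\rangle=\big\langle\xi,(A^*\pi^*)^*f+(I-\pi)(\phi'_t-F(f))\big\rangle .
\]
The operator $A^*\pi^*$ is bounded, its adjoint extends $\pi A$, and $A^{**}=A$. All the assertions follow.
\end{proof}

Put $g_t=A\phi_t-\phi'_t$, $b(t,y)=Ay+F(\phi_t+y)$ and $\sigma_t=(\sigma^j(r_t))_{j\le m}:\R^m\to V$. The map $b$ is Lipschitz on $[0,1]\times V$, and
\begin{equation}\label{decomp}
Y=Y_0+D+M,\qquad D_t=\int_0^t\big(g_u+b(u,Y_u)\big)du,\qquad M_t=\int_0^t\sigma_u\,dB_u .
\end{equation}
In particular $M$ is a functional of $r$. By Gronwall's lemma and the Burkholder--Davis--Gundy inequality, $Y_t$ and $\sigma_t$ have bounded moments of all orders. Moreover, for $u<t$ and every finite $q$,
\begin{equation}\label{moments}
\begin{gathered}
\|Y_t-Y_u\|_{\LL^q}+\|\sigma_t-\sigma_u\|_{\LL^q}\lesssim(t-u)^{1/2},\\
\|Y_t-Y_u-\sigma_u(B_t-B_u)\|_{\LL^q}\lesssim t-u .
\end{gathered}
\end{equation}
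The rates depend on two regularity indices.

\medskip
\noindent\textbf{(H3)} $V\subset H^s(0,1)$ for some $s\ge1$, and $g$ is $\alpha$-H\"older for some $\alpha\in[0,1/2]$. We set $\kappa=(2+2\alpha)/(3+2\alpha)$.

\begin{remark}
For $s=1$ and $\alpha=0$, (H3) is no restriction. One may take $\alpha=1/2$, hence $\kappa=3/4$, if $\phi$ is constant or solves $\phi'=A\phi+F(\phi)$. A parametrization of the latter kind always exists: by Lemma \ref{structure}, we can add to $\phi$ a $V$-valued solution of $y'=g+b(\cdot,y)$.
\end{remark}

\subsection{Splitting the invariant manifold}
Let $Q_t=\int_0^t\sigma_u\sigma_u^*du$. The objects to be estimated are
\[
Q=Q_1,\qquad \cQ=\operatorname{range}Q,\qquad p=\dim\cQ,\qquad \cN=V\ominus\cQ .
\]
Another choice of complement is discussed in Remark \ref{compare}. Both $\cQ$ and $p$ may be random. The following lemma is the reason why we need no condition like (A2) of \cite{OS}.

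\begin{lemma}\label{range}
Almost surely, $M_t\in\cQ$ for all $t\in[0,1]$.
\end{lemma}
\begin{proof}
Let $P_t$ be the projection onto $V\cap\ker Q_t$. These spaces decrease in $t$ and $Q_t$ is continuous, so $P$ is an adapted left-continuous step function. On an interval $(u,v]$ where it is constant, $\int_u^v\|P_t\sigma_t\|_{(2)}^2dt\le\operatorname{tr}(P_vQ_vP_v)=0$. Thus $\int_0^tP\,dM=0$. This integral is the limit in probability of the Riemann sums $\sum_iP_{t_i}(M_{t_{i+1}}-M_{t_i})$. Since $P_1P_{t_i}=P_1$, the operator $P_1$ maps each sum to $P_1M_t$. Hence $P_1M_t=0$.
\end{proof}

We shall use the following form of the Davis--Kahan argument \cite{DK}.

\begin{lemma}\label{perturb}
Let $u_k,v_k\in E$ be finitely many vectors, with all $u_k$ in a $q$-dimensional space $U$. Put
\[
G=\sum_ku_k^{\otimes2},\quad \widehat G=\sum_k(u_k+v_k)^{\otimes2},\quad x=\Big\|\sum_kv_k\otimes u_k\Big\|_{(2)},\quad y=\sum_k\|v_k\|^2 .
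\]
Then $\|\widehat G-G\|_{(2)}\le2x+y$ and $\lambda_{q+1}(\widehat G)\le y$. If $2x+y<\lambda_q(G)/2$, the span $\widehat U$ of the $q$ leading eigenvectors of $\widehat G$ satisfies $\rho(\widehat U,U)\le2(x+y)/\lambda_q(G)$.
\end{lemma}
\begin{proof}
The first bound follows by expanding the square. The second follows from the min-max principle, since $\langle\widehat Gf,f\rangle\le y\|f\|^2$ for $f\perp U$. Finally, $(I-P_U)\widehat G=(I-P_U)\sum_kv_k\otimes(u_k+v_k)$ has norm at most $x+y$. By Weyl's inequality, $\widehat G$ maps $\widehat U$ onto itself with an inverse of norm at most $2/\lambda_q(G)$. This bounds $\|(I-P_U)P_{\widehat U}\|$.
\end{proof}

\section{Second differences and the bounded variation component}\label{second}
Let $h\le1/3$ be a positive multiple of $1/n$. For a function $f$ on the time grid, define
\[
\bar f_k=\frac1{nh}\sum_{i=0}^{nh-1}f_{kh+i/n},\qquad \nabla_kf=\bar f_{k+2}-2\bar f_{k+1}+\bar f_k .
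\]
Sums over $k$ run over all $k\ge0$ for which the blocks involved lie in $[0,1]$. We have
\[
\nabla_kf=\int_0^{3h}w(u)\,df_{kh+u},
\]
where the step function $w$ equals $-j/(nh)$, $2j/(nh)-1$ and $1-j/(nh)$ on the $j$th grid cell of the first, second and third block. Direct summation gives
\[
|w|\le1,\qquad\int_0^{3h}w=0,\qquad\int_0^{3h}w^2=c_hh,\qquad c_h:=1+(nh)^{-2}.
\]

\begin{proposition}\label{key}
Under (H1) and (H3),
\begin{align}
\E\Big\|c_h^{-1}\sum_k(\nabla_kM)^{\otimes2}-Q\Big\|_{(2)}&\lesssim h^{1/2},\label{MM}\\
\E\sum_k\|\nabla_kD\|^2&\lesssim h^{1+2\alpha},\label{DD}\\
\E\Big\|\sum_k\nabla_kD\otimes\nabla_kM\Big\|_{(2)}&\lesssim h^{1+\alpha}.\label{DM}
\end{align}
The same bounds hold under (H1) alone if, in the definition of $D$, we replace $g$ by any deterministic $\alpha$-H\"older map $[0,1]\to E$.
\end{proposition}
\begin{proof}
Write $\E_k=\E[\,\cdot\,|\mathcal F_{kh}]$. If the $\xi_k$ are Hilbert space valued and $\mathcal F_{(k+3)h}$-measurable, then orthogonality within each residue class modulo $3$ gives
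\begin{equation}\label{mart}
\Big\|\sum_k(\xi_k-\E_k\xi_k)\Big\|_{\LL^2}\lesssim h^{-1/2}\max_k\|\xi_k\|_{\LL^2}.
\end{equation}
We have $\|\nabla_kM\|_{\LL^4}\lesssim h^{1/2}$. By \eqref{moments}, $\E_k(\nabla_kM)^{\otimes2}$ differs from $c_h(Q_{(k+1)h}-Q_{kh})$ by $O(h^{3/2})$ in $\LL^1$. With \eqref{mart}, this proves \eqref{MM}.

Since $\int w=0$, the contribution of $g$ to $\nabla_kD$ is $O(h^{1+\alpha})$, and that of $b$ is $O(h^{3/2})$ in $\LL^4$. This proves \eqref{DD}. The first contribution is deterministic and $\E_k\nabla_kM=0$, so by \eqref{mart} its share of \eqref{DM} is $O(h^{1+\alpha})$. It remains to bound the share of $b$ by $h^{3/2}$.

\medskip
\noindent\textit{Step 1: Freezing the coefficients.} Put
\[
D'_k=\int_0^{3h}w(u)\,b\big(kh,Y_{kh}+\sigma_{kh}(B_{kh+u}-B_{kh})\big)du,\qquad M'_k=\sigma_{kh}\int_0^{3h}w(u)\,dB_{kh+u}.
\]
In $\LL^4$ these have orders $h^{3/2}$ and $h^{1/2}$. By \eqref{moments}, they differ from the contribution of $b$ to $\nabla_kD$ and from $\nabla_kM$ by $O(h^2)$ and $O(h)$, respectively. Replacing each product by $D'_k\otimes M'_k$ therefore costs $O(h^{3/2})$ in total. By \eqref{mart}, so does replacing $D'_k\otimes M'_k$ by its conditional mean.

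To compute this mean, consider kernels $q:\R^m\to\R^m$ with $\int q=0$ and $|q|_i:=\int|z|^i|q(z)|dz<\infty$ for $i=0,1$. For $y\in V$ and linear $\varsigma:\R^m\to V$, set
\[
G[q](t,y,\varsigma)=\int b(t,y+\varsigma z)\otimes\varsigma q(z)\,dz .
\]
We may subtract $b(t,y)$ from the first factor. The Lipschitz property of $b$ then gives
\begin{equation}\label{Gbounds}
\begin{aligned}
\|G[q](t,y,\varsigma)\|_{(2)}&\lesssim|q|_1\|\varsigma\|^2,\\
\|G[q](t,y,\varsigma)-G[q](t',y',\varsigma)\|_{(2)}&\lesssim|q|_0\|\varsigma\|\big(|t-t'|+\|y-y'\|\big),\\
\|G[q](t,y,\varsigma)-G[q](t,y,\varsigma')\|_{(2)}&\lesssim|q|_1\big(\|\varsigma\|+\|\varsigma'\|\big)\|\varsigma-\varsigma'\|.
\end{aligned}
\end{equation}
Let $\mathsf p_u$ be the density of $B_u$, and put $\gamma_u(z)=z\,\mathsf p_u(z)/u$ and $w_1(u)=\int_0^uw$. Since $\E[\int w\,dB\,|\,B_u]=w_1(u)B_u/u$, we obtain
\[
\E_k[D'_k\otimes M'_k]=G[q_0](kh,Y_{kh},\sigma_{kh}),\qquad q_0=\int_0^{3h}w(u)w_1(u)\gamma_u\,du .
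\]

\noindent\textit{Step 2: A Poisson equation.} We construct a kernel $q$ such that
\begin{equation}\label{poisson}
q-q*\mathsf p_h=q_0,\qquad|q|_0\lesssim h^{3/2},\qquad|q|_1\lesssim h^2 .
\end{equation}
Define a signed measure $\mu$ on $(0,3h]$ by
\[
\int f\,d\mu=\int_0^{3h}ww_1f\,du-a\big(f(h)-f(2h)\big),\qquad a=-\frac1h\int_0^{3h}u\,w(u)w_1(u)\,du .
\]
Both $a$ and the total variation of $\mu$ are $O(h^2)$. We have $\int ww_1=w_1(3h)^2/2=0$. Together with the choice of $a$, this shows that $\mu$ annihilates affine functions. Set
\[
q=a\gamma_h+\sum_{j\ge0}\int\gamma_{u+jh}\,\mu(du).
\]
By scaling, $|\gamma_u|_i\lesssim u^{(i-1)/2}$ and $|\partial_u^2\gamma_u|_i\lesssim u^{(i-5)/2}$. So in the norm $|\cdot|_i$, the term $a\gamma_h$ and the term $j=0$ are $O(h^{(3+i)/2})$. For $j\ge1$, Taylor's formula bounds the $j$th term by a constant times
\[
h^4(jh)^{(i-5)/2}=h^{(3+i)/2}j^{(i-5)/2},
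\]
which is summable for $i=0,1$. This proves the two bounds in \eqref{poisson}, and $\int q=0$. Since $\gamma_u$ is minus the gradient of $\mathsf p_u$, we have $\gamma_u*\mathsf p_h=\gamma_{u+h}$. Hence $q-q*\mathsf p_h=a(\gamma_h-\gamma_{2h})+\int\gamma_u\,\mu(du)=q_0$.

\medskip
\noindent\textit{Step 3: Telescoping.} Let
\[
\Psi_k=G[q](kh,Y_{kh},\sigma_{kh}),\qquad\Psi'_k=G[q]\big(kh,Y_{kh}+\sigma_{kh}(B_{(k+1)h}-B_{kh}),\sigma_{kh}\big).
\]
Then $\E_k\Psi'_k=G[q*\mathsf p_h](kh,Y_{kh},\sigma_{kh})$, and \eqref{poisson} yields
\[
\sum_k\E_k[D'_k\otimes M'_k]=\sum_k(\Psi_k-\Psi_{k+1})+\sum_k(\Psi_{k+1}-\Psi'_k)+\sum_k(\Psi'_k-\E_k\Psi'_k).
\]
We estimate the three sums in $\LL^1$ by means of \eqref{moments}, \eqref{Gbounds} and \eqref{poisson}. The first telescopes to $O(h^2)$. The second has $O(1/h)$ terms, each of order $h^{3/2}\cdot h+h^2\cdot h^{1/2}$. The third is $O(h^{-1/2}h^2)$ by \eqref{mart}. The total is $O(h^{3/2})$.
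\end{proof}

\noindent\textbf{Example:} First differences do not reach this order. Let $Y_t=B_te_1+(\int_0^tB_udu)e_2$, with $e_1,e_2$ orthonormal. The increment of $\int B$ over a grid cell is the trapezoid $(B_{i/n}+B_{(i+1)/n})/(2n)$ plus an independent centred Gaussian variable of variance $1/(12n^3)$. The off-diagonal entry of the usual realized covariance is therefore $B_1^2/(2n)+\Op(n^{-3/2})$. Its leading eigenvector has an error of exact order $1/n$.

\section{Estimation of Finite-Dimensional Invariant Manifolds}\label{estimation}

\subsection{Preliminaries on spatial smoothing}
Fix an integer $\ell\ge\max\{2,s\}$. Choose integers $J=J_n$ such that
\begin{equation}\label{J}
J\to\infty,\qquad J\le N/\ell,\qquad\eta:=\delta J^{3/2}\to0 .
\end{equation}
This is always possible. Let $\chi_0,\dots,\chi_J$ be the piecewise linear hat functions with nodes $j/J$, and let $I_j\subset[0,1]$ be the support of $\chi_j$. For $y\in\R^N$, let $T_jy$ be the least squares polynomial of degree less than $\ell$ fitted to the points $(l/N,y_l)$ with $l/N\in I_j$. Set
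\[
Sy=\sum_{j=0}^J\chi_jT_jy=:\sum_{l=1}^Ny_ls_l .
\]
We apply $S$ to a function through its grid values, and we put $\beta_J=\|(S-I)|_V\|$.

\begin{lemma}\label{smooth}
Uniformly in $l$,
\[
\|s_l\|_{L^1}\lesssim1/N,\qquad\|s_l\|_{L^2}\lesssim J^{1/2}/N,\qquad\|s_l\|\lesssim J^{3/2}/N .
\]
Moreover, $\|Sf-f\|\lesssim J^{1-s'}\|f\|_{H^{s'}}$ for $1\le s'\le\ell$, and $\beta_J\to0$.
\end{lemma}
\begin{proof}
The interval $I_j$ contains $N_j\ge\ell$ grid points, and $N_j\asymp N/J$. They include $\lfloor N_j/\ell\rfloor$ disjoint arithmetic progressions of length $\ell$ and step $\asymp1/J$. Lagrange interpolation on each progression shows that $\sup_{I_j}|P|^2\lesssim(J/N)\sum_{l/N\in I_j}P(l/N)^2$ for all polynomials $P$ of degree less than $\ell$. For $P=T_jy$, the last sum equals $\sum P(l/N)y_l$. With Markov's inequality for polynomials, we get
\begin{equation}\label{LS}
\sup_{I_j}|T_jy|+J^{-1}\sup_{I_j}|(T_jy)'|\lesssim\frac JN\sum_{l/N\in I_j}|y_l| .
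\end{equation}
So $s_l$ is supported in an interval of length $O(1/J)$, with $|s_l|\lesssim J/N$ and $|s'_l|\lesssim J^2/N$. The three bounds follow.

Let $s'$ be an integer, and let $P$ be a Taylor polynomial of $f$ of degree $s'-1$ at a point of $I_j$. Then
\[
J^{1/2}\sup_{I_j}|f-P|+\|(f-P)'\|_{L^2(I_j)}\lesssim J^{1-s'}\|f^{(s')}\|_{L^2(I_j)} .
\]
By \eqref{LS} and $T_jP=P$, the same holds with $T_jf$ in place of $P$. Since $Sf-f=\sum_j\chi_j(T_jf-f)$ and the $I_j$ have bounded overlap, this proves the approximation bound. Interpolation extends it to real $s'$. Finally, $S$ is uniformly bounded on $E$ and $H^2$ is dense in $E$. So $Sf\to f$ for every $f\in E$, and $\beta_J\to0$.
\end{proof}

Let $z_{i/n}=\sum_l\varepsilon_{il}s_l$ be the smoothed error.

\begin{lemma}\label{noise}
Let $\Theta$ be a deterministic linear map from $E$ to a Hilbert space, with $\|\Theta s_l\|\lesssim\nu/N$ for all $l$. Let the $U_k\in E$ be functionals of $r$ with $\|U_k\|_{\LL^2}\le u$. Then, for every block length $h$,
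\[
\E\sum_k\|\Theta\bar z_k\|^2\lesssim(\nu\delta/h)^2,\qquad\E\Big\|\sum_k\Theta\bar z_k\otimes U_k\Big\|_{(2)}^2\lesssim(u\nu\delta/h)^2 .
\]
The same holds with $\nabla_kz$ in place of $\bar z_k$.
\end{lemma}
\begin{proof}
By (H2),
\[
\sum_{k,k'}\big|\E\langle\Theta\bar z_k,\Theta\bar z_{k'}\rangle\big|\lesssim(nh)^{-2}(\nu/N)^2(nN\delta)^2=(\nu\delta/h)^2 .
\]
The diagonal terms give the first bound. By independence, the second expectation equals $\sum_{k,k'}\E\langle\Theta\bar z_k,\Theta\bar z_{k'}\rangle\,\E\langle U_k,U_{k'}\rangle$, which gives the second. The last claim follows from the triangle inequality.
\end{proof}

\subsection{Estimating the manifold and its dimension}
Suppose that $\phi$ is known, and put
\[
\widetilde X_{i/n}=\sum_l\big(X_{il}-\phi_{i/n}(l/N)\big)s_l=SY_{i/n}+z_{i/n}.
\]
Let $h$ and $h_1$ be the smallest positive multiples of $1/n$ such that
\begin{equation}\label{blocks}
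h\ge\max\{\delta^{2/(3+2\alpha)},\eta\},\qquad h_1\ge\max\{\delta^{4/5},\eta^2\}.
\end{equation}
With blocks of length $h$, define $\widehat\Gamma=h\sum_k\big(\overline{\widetilde X}_k\big)^{\otimes2}$. Let $\widehat V$ be the span of the eigenvectors of $\widehat\Gamma$ whose eigenvalues exceed $h^{1/2}$, and let $\hat d=\dim\widehat V$.

We denote by $\widehat\Pi$ and $\Pi$ the projections onto $\widehat V$ and $SV$ which are orthogonal \emph{in $L^2(0,1)$}. They extract the factors without differentiating the error.

\begin{proposition}\label{Vest}
Assume (H1)--(H3) and \eqref{J}. Then $\PP(\hat d=d)\to1$, $\|\widehat\Gamma-\Gamma\|_{(2)}\to0$ in probability, and
\[
\rho(\widehat V,SV)=\Op(\eta),\qquad\|\widehat\Pi-\Pi\|_{L^2\to E}=\Op(\eta),\qquad\max_l\|\Pi s_l\|\lesssim1/N .
\]
\end{proposition}
\begin{proof}
Apply Lemma \ref{perturb} with $u_k=h^{1/2}S\bar Y_k$, $v_k=h^{1/2}\bar z_k$ and $U=SV$, which has dimension $d$ for large $n$. By \eqref{moments}, $\|G-\Gamma\|_{(2)}=\Op(h^{1/2}+\beta_J)$. Lemma \ref{noise} with $\nu=J^{3/2}$ gives $x=\Op(\eta)$ and $y=\Op(\eta^2/h)$. Since $\eta\le h$, we have $y=\Op(\eta)$ and $y=o_{\PP}(h^{1/2})$. As $\lambda_d(\Gamma)>0$ a.s., this proves the first three claims.

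The norms of $E$ and $L^2$ are equivalent on $V$. Since $\beta_J\to0$, they are uniformly equivalent on $SV$. An $L^2$-orthonormal basis $f_1,\dots,f_d$ of $SV$ is therefore bounded in $E$, and hence in the supremum norm. This gives $\|\Pi s_l\|\lesssim\|s_l\|_{L^1}\lesssim1/N$.

The vectors $\hat f_j=P_{\widehat V}f_j$ satisfy $\|\hat f_j-f_j\|=\Op(\eta)$, so their Gram matrix in $L^2$ is $K=I+\Op(\eta)$. With probability tending to one, they form a basis of $\widehat V$ and $\widehat\Pi f=\sum_{i,j}(K^{-1})_{ij}\langle f,\hat f_j\rangle_{L^2}\hat f_i$. The bound on $\widehat\Pi-\Pi$ follows.
\end{proof}

\subsection{Main Results}
For $\tau\in\{h,h_1\}$, take second differences over blocks of length $\tau$ and define
\[
\widehat Q_\tau=c_\tau^{-1}\sum_k\big(\widehat\Pi\,\nabla_k\widetilde X\big)^{\otimes2}.
\]
Let $\hat\theta_1\ge\dots\ge\hat\theta_{\hat d}$ be the eigenvalues of $\widehat Q_h$ on $\widehat V$, with orthonormal eigenvectors $\hat\varphi_j$. Thus $\hat\theta_j$ is the realized variation, computed from second differences, of the principal component $\langle\widehat\Pi\widetilde X,\hat\varphi_j\rangle$. Set
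\[
\hat p=\#\{j:\hat\theta_j>h^{1/2}\},\qquad\widehat\cQ=\spn\{\hat\varphi_j:j\le\hat p\},\qquad\widehat\cN=\spn\{\hat\varphi_j:j>\hat p\}.
\]

To state uniform bounds, we call a \emph{model} a choice of $A,F,\sigma^j,r_0,V,\phi$ and of the law of the error.

\begin{definition}\label{regular}
Fix $d,m,\alpha$ and $s>1$. A sequence $(\mathcal P_n)$ of sets of models satisfying (H1)--(H3) is a \emph{regular class} if the following two conditions hold.
\begin{enumerate}
\item[(i)] A single constant $L$ serves in (H2), and $\|f\|_{H^s}\le L\|f\|_{L^2}$ on $V$. This constant also bounds the Lipschitz constants of $F$ and $\sigma^j$, the $C^\alpha$ norm of $g$, and the norms of $F(0)$, $\sigma^j(0)$, $r_0$, $A|_V$, $\phi_t$ and $\phi'_t$ for $t\le1$.
\item[(ii)] The variables $1/\lambda_d(\Gamma)$ and $1/\lambda_p(Q)$ are $\Op(1)$ along every sequence of models chosen from the sets $\mathcal P_n$.
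\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
Assume (H1)--(H3) and \eqref{J}. Then $\PP(\hat d=d,\ \hat p=p)\to1$ and
\begin{align}
\rho(\widehat V,V)&=\Op(\eta+\beta_J),\label{rateV}\\
\rho(\widehat\cQ,\cQ)+\rho(\widehat\cN,\cN)&=\Op\big(\eta+\beta_J+n^{-1-\alpha}+\delta^\kappa\big),\label{rateS}\\
\|\widehat Q_{h_1}-Q\|_{(2)}&=\Op\big(\eta+\beta_J+n^{-1/2}+\delta^{2/5}\big).\label{rateQ}
\end{align}
Moreover, $\hat\theta_j=\Op(h^{1+2\alpha})$ for $j>p$, and $\sum_j\hat\theta_j^2\to\|Q\|_{(2)}^2$ in probability. In particular, with $s=1$ and $\alpha=0$, all the estimators are consistent under (H1) and (H2) alone.

If $s>1$ and $J\asymp\min\{N,\delta^{-2/(2s+1)}\}$, then $\eta+\beta_J$ may be replaced by
\[
\mathfrak a=\delta^{2(s-1)/(2s+1)}+N^{1-s},
\]
and the bounds hold uniformly over every regular class.
\end{theorem}
\begin{proof}
Proposition \ref{Vest} and \eqref{move} give \eqref{rateV} and the claim about $\hat d$. Put $R=\widehat\Pi S$. For $f\in V$ we have $Rf-f=(\widehat\Pi-\Pi)Sf+(Sf-f)$, so
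\begin{equation}\label{R}
\|(R-I)|_V\|=\Op(\eta+\beta_J).
\end{equation}
For $\tau\in\{h,h_1\}$, we apply Lemma \ref{perturb} with
\[
u_k=c_\tau^{-1/2}R\nabla_kM,\qquad v_k=c_\tau^{-1/2}\big(R\nabla_kD+\widehat\Pi\nabla_kz\big),\qquad U=R\cQ .
\]
Then $\widehat G=\widehat Q_\tau$. Lemma \ref{range} gives $u_k\in U$, and $\dim U=p$ with probability tending to one. By \eqref{MM} and \eqref{R},
\begin{equation}\label{GQ}
\|G-Q\|_{(2)}=\Op(\tau^{1/2}+\eta+\beta_J).
\end{equation}

The projection $\widehat\Pi$ depends on the error, so we split it as $\Pi+(\widehat\Pi-\Pi)$. For the first part, Lemma \ref{noise} applies with $\Theta=\Pi$ and $\nu=1$. For the second, we take out the factor $\|\widehat\Pi-\Pi\|_{L^2\to E}=\Op(\eta)$ and apply the lemma to the embedding of $E$ in $L^2$, with $\nu=J^{1/2}$. By \eqref{blocks}, for large $n$ and both values of $\tau$,
\[
\delta J^{1/2}=\delta^{2/3}\eta^{1/3}\le\tau .
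\]
Since $\|\nabla_kM\|_{\LL^2}\lesssim\tau^{1/2}$, we obtain
\[
\sum_k\|\widehat\Pi\nabla_kz\|^2=\Op(\delta^2\tau^{-2}+\eta^2),\qquad\Big\|\sum_k\widehat\Pi\nabla_kz\otimes\nabla_kM\Big\|_{(2)}=\Op(\delta\tau^{-1/2}+\eta).
\]
The operator $R$ can also be taken out of the sums. Adding \eqref{DD} and \eqref{DM}, we find
\[
x=\Op\big(\tau^{1+\alpha}+\delta\tau^{-1/2}+\eta\big),\qquad y=\Op\big(\tau^{1+2\alpha}+\delta^2\tau^{-2}+\eta^2\big).
\]

For $\tau=h_1$ we have $\delta\le h_1^{5/4}$ and $\eta\le h_1^{1/2}$. So $x+y=\Op(h_1^{1/2})$, and \eqref{rateQ} follows from \eqref{GQ}.

For $\tau=h$ we have $\delta\le h^{3/2+\alpha}$ and $\eta\le h$. So $x=\Op(h^{1+\alpha}+\eta)$ and $y=\Op(h^{1+2\alpha})$. Hence $\widehat Q_h\to Q$ in probability in the Hilbert--Schmidt norm, and $\lambda_{p+1}(\widehat Q_h)=\Op(h^{1+2\alpha})$. This proves the claims about $\hat p$ and the $\hat\theta_j$. Lemma \ref{perturb} also gives
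\[
\rho(\widehat\cQ,R\cQ)=\Op(h^{1+\alpha}+\eta)=\Op(n^{-1-\alpha}+\delta^\kappa+\eta).
\]
Now \eqref{rateS} follows from \eqref{move}, \eqref{R}, \eqref{rateV} and the identities $P_{\widehat\cN}=P_{\widehat V}-P_{\widehat\cQ}$ and $P_\cN=P_V-P_\cQ$.

For $s>1$, Lemma \ref{smooth} gives $\beta_J\lesssim J^{1-s}$, so the stated choice of $J$ yields $\eta+\beta_J\lesssim\mathfrak a$. The model has entered the estimates only through the quantities in Definition \ref{regular}. They therefore hold along every sequence of models from a regular class, which is the asserted uniformity.
\end{proof}

\begin{remark}\label{compare}
In \cite{OS} the factors are normalized to be orthonormal in time, so the limiting loadings $\varphi_j$ satisfy $\Gamma=\sum_j\varphi_j^{\otimes2}$. The complement of $\cQ$ selected there is therefore $\Gamma\cN$, and the quadratic variation matrix of those factors has the eigenvalues of $\Gamma^{-1/2}Q\Gamma^{-1/2}$ on $V$. Since $\widehat\Gamma\to\Gamma$ and $\Gamma$ is invertible on $V$, both objects are consistently estimated by plugging in $\widehat\Gamma|_{\widehat V}$, $\widehat\cN$ and $\widehat Q_h$.
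\end{remark}

\begin{remark}
The tuning uses $s$, $\alpha$ and the order of $\delta$, but none of the constants. We do not address adaptation to these indices. For $\alpha=1/2$ and $s\ge11/2$, the rate in \eqref{rateS} is $n^{-3/2}+\delta^{3/4}+N^{1-s}$.
\end{remark}

\subsection{Unknown parametrization}
If $\phi$ is unknown, $V$ cannot be identified. Indeed, let $e_1,e_2,e_3$ be orthonormal, and take $A=0$, $F\equiv e_2$ and $r_0=0$. The volatilities $\sigma\equiv e_1$ and $\sigma(f)=e_1+\sin(\langle f,e_3\rangle)e_2$ give the same solution $B_te_1+te_2$. Their minimal generators are $\spn\{e_1\}$ and $\spn\{e_1,e_2\}$.

The volatility space can still be estimated. Let $h_2$ be the smallest positive multiple of $1/n$ with $h_2\ge\eta^{2/(3+2\alpha)}$. With blocks of length $h_2$, form $c_{h_2}^{-1}\sum_k(\nabla_kSX)^{\otimes2}$ from the raw data. Let $\check\cQ$ be the span of its eigenvectors with eigenvalues above $h_2^{1/2}$.

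\begin{theorem}\label{unknown}
Assume (H1), (H2) and \eqref{J}, and assume (H3) with $A\phi$ in place of $g$. Then $\PP(\dim\check\cQ=p)\to1$ and $\rho(\check\cQ,\cQ)=\Op(n^{-1-\alpha}+\eta^\kappa+\beta_J)$. If $s>1$ and $J\asymp\min\{N,\delta^{-2\kappa/(2s-2+3\kappa)}\}$, then
\begin{equation}\label{rateU}
\rho(\check\cQ,\cQ)=\Op\big(n^{-1-\alpha}+\delta^{2\kappa(s-1)/(2s-2+3\kappa)}+N^{1-s}\big),
\end{equation}
uniformly over regular classes defined with $A\phi$ in place of $g$.
\end{theorem}
\begin{proof}
We have $r=r_0+D+M$, where $D$ is now defined with $A\phi$ in place of $g$. Apply Lemma \ref{perturb} with $U=S\cQ$, $u_k=c_{h_2}^{-1/2}S\nabla_kM$ and $v_k=c_{h_2}^{-1/2}(S\nabla_kD+\nabla_kz)$. Recall that $S$ is uniformly bounded on $E$. Proposition \ref{key} and Lemma \ref{noise}, with $\nu=J^{3/2}$, show that $G\to Q$ in probability and
\[
x=\Op\big(h_2^{1+\alpha}+\eta h_2^{-1/2}\big)=\Op(h_2^{1+\alpha}),\qquad y=\Op\big(h_2^{1+2\alpha}+\eta^2h_2^{-2}\big)=\Op(h_2^{1+2\alpha}).
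\]
So the threshold selects $p$ eigenvalues with probability tending to one, and $\rho(\check\cQ,S\cQ)=\Op(n^{-1-\alpha}+\eta^\kappa)$. We conclude by \eqref{move} and Lemma \ref{smooth}.
\end{proof}

\section{Optimality of the rates}\label{optimality}
We call $u_n$ a \emph{lower rate} for a target over a class $(\mathcal P_n)$ if, for some $c>0$ and all large $n$, every estimator has an error of at least $cu_n$ with probability at least $c$ under some model in $\mathcal P_n$. Unless stated otherwise, the errors in this section are independent $N(0,nN\delta^2)$ variables, so that (H2) holds with $L=1$. Terms involving $\delta$ need no proof when $\delta=0$.

\subsection{Preliminaries on testing}
Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Assouad's lemma \cite[Section 2.7]{Tsy} in the following form. Let $P_\omega$, $\omega\in\{0,1\}^J$, be laws of the data with $H(P_\omega,P_{\omega'})\le1/2$ whenever the Hamming distance $|\omega-\omega'|$ equals one. Then every estimator $\hat\omega$ satisfies $\E_\omega|\hat\omega-\omega|\ge J/4$ for some $\omega$, and hence $P_\omega(|\hat\omega-\omega|\ge J/8)\ge1/8$.

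If the targets are at mutual distances $\gtrsim\theta|\omega-\omega'|^{1/2}$, then choosing the nearest target shows that $\theta\sqrt J$ is a lower rate. Each $P_\omega$ may be a mixture over models with the same target. The case $J=1$ is the two-point method.

The next lemma measures how well a random drift can hide a small Brownian component. Let $(\xi_k)$ be independent variables with density $\cos^2(\pi x/2)$ on $[-1,1]$, independent of $B$ and $\varepsilon$.

\begin{lemma}\label{hide}
Let the functions $v_k$ on $[0,1]$ and the numbers $a_k$ be functionals of $B$, with only finitely many of them non-zero. Suppose that
\begin{equation}\label{track}
\E\sum_ka_k^2\lesssim h^{-2-2\alpha},\qquad\max_{i<n}\E\Big(B^1_{i/n}-\sum_ka_kv_k(i/n)\Big)^2\lesssim h .
\end{equation}
For $f\in E$ and $\nu>0$, let $P_\theta$ be the law of the array
\[
K_{il}+\Big(\theta B^1_{i/n}+\nu\sum_k\xi_kv_k(i/n)\Big)f(l/N)+\varepsilon_{il},
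\]
where $(K,B)$ is independent of $(\xi,\varepsilon)$ and does not depend on $\theta$. With $|f|_N^2=N^{-1}\sum_lf(l/N)^2$, we have
\[
H^2(P_\theta,P_0)\lesssim\theta^2\big(\nu^{-2}h^{-2-2\alpha}+h\delta^{-2}|f|_N^2\big).
\]
The second term may be omitted if the residuals in \eqref{track} vanish.
\end{lemma}
\begin{proof}
Condition on $(K,B)$. The array with parameter $\theta$ is obtained from the array with parameter $0$ by two shifts. We add $\theta a_k/\nu$ to $\xi_k$, and we add $\theta f(l/N)$ times the $i$th residual to $\varepsilon_{il}$. The square root of the density of $\xi_k$ belongs to $H^1(\R)$, so a shift by $t$ costs $O(t^2)$ in squared Hellinger distance. For $\varepsilon_{il}$ the cost is $O(t^2/(nN\delta^2))$. Finally, $H^2$ is subadditive over products, jointly convex, and does not increase under measurable maps.
\end{proof}

\subsection{Minimax lower bounds}

\begin{theorem}\label{lower}
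Let $1\le p<d$, $s>1$ and $0<\alpha\le1/2$, and let $N\to\infty$ and $\delta\to0$ arbitrarily.
\begin{enumerate}
\item[(a)] There is a regular class, with $V$ minimal of dimension $d$ and $\dim\cQ=p$, over which the following are lower rates even if $\phi$ is known: $\mathfrak a$ for $V$; $\mathfrak a+n^{-1-\alpha}+\delta^\kappa$ for each of $\cQ$ and $\cN$; and $\mathfrak a+n^{-1/2}+\delta^{2/5}$ for $Q$.
\item[(b)] There is such a class, regular in the sense of Theorem \ref{unknown}, over which the rate in \eqref{rateU} is a lower rate for $\cQ$ if $\phi$ is unknown.
\end{enumerate}
The bounds for the subspaces hold with independent Gaussian errors.
\end{theorem}
\begin{proof}
A finite union of regular classes is regular, so we may treat each summand separately. Throughout, $c>0$ is a small constant.

Fix smooth functions $e_1,\dots,e_d$ which are orthonormal in $E$ and supported in $(0,1/3)$. For loadings $\varphi_1,\dots,\varphi_d$ with $\langle\varphi_i,e_j\rangle=\mathbf 1_{i=j}$, consider the model
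\begin{equation}\label{base}
A=0,\quad r_0=0,\quad\phi=0,\quad\sigma^j\equiv\varphi_j\ \ (j\le m=p),\quad F(f)=\sum_{j>p}\langle f,e_{j-1}\rangle\varphi_j .
\end{equation}
Its solution is $\sum_jZ^j\varphi_j$, where $Z^j=B^j$ for $j\le p$ and $Z^j=\int_0^\cdot Z^{j-1}_udu$ for $j>p$. The paths $Z^j$ are a.s.\ linearly independent, as one sees by alternately taking quadratic variations and derivatives. The \emph{reference model} has $\varphi_j=e_j$.

In all the models below, $Y$ (uniformly in time) and $Q$ converge in probability to their values in the reference model. Hence condition (ii) of Definition \ref{regular} holds. Also, $AV=0$ and $F,\sigma^j$ take values in $V=\spn\{\varphi_j\}$, so the leaves $e^{tA}f+V$ are invariant for every $f\in\dom A$. By Lemma \ref{structure}, any other generator contains the $\sigma^j$ and their iterated images under the linear map $F$. These span $V$, so $V$ is minimal.

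\medskip
\noindent\textit{Step 1: The term $\mathfrak a$.} For $J\le N$, let $f_1,\dots,f_J$ be translates of a rescaled smooth bump, normalized in $E$, with disjoint supports of length $\asymp1/J$ in $[1/2,1]$. Then $|f_j|_N^2\lesssim J^{-2}$ and $\|\sum_j\omega_jf_j\|_{H^s}\lesssim J^{s-1/2}$ for $\omega\in\{0,1\}^J$. In the reference model, replace $\varphi_1$ by
\begin{equation}\label{cube}
e_1+\theta\sum_j\omega_jf_j,\qquad0<\theta\le J^{1/2-s}.
\end{equation}
Condition (i) of Definition \ref{regular} holds. The targets $V$, $\cQ$ and $Q$ are at mutual distances $\gtrsim\theta|\omega-\omega'|^{1/2}$. For $\cN$, we perturb $\varphi_d$ in the same way instead.

Given $B$, neighbouring laws are Gaussian shifts of each other, whence $H^2\lesssim\theta^2/(\delta J)^2$. So $\min\{J^{1-s},\delta J^{3/2}\}$ is a lower rate. If $\delta^{-2/(2s+1)}\le N$, taking $J$ of this order gives $\delta^{2(s-1)/(2s+1)}$. Otherwise this term is at most $N^{1-s}$. To obtain $N^{1-s}$, take $J\asymp N$ bumps supported between grid points. All the laws $P_\omega$ then coincide.

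\medskip
\noindent\textit{Step 2: The term $n^{-1-\alpha}+\delta^\kappa$.} We produce an oscillating drift through $A$. Let $E_0$ consist of the elements of $E$ supported in a subinterval of $(1/3,1/2)$ which contains no grid point. This space is orthogonal to all the $e_j$ and $f_j$, and we identify it isometrically with $L^2(\R)$. For $h\to0$, let $A_0$ generate the group which acts as $f\mapsto f(\cdot-t/h)$ on $L^2(\R)$ and as the identity on $E_0^\perp$.

Let $\chi$ be a smooth even probability density supported in $[-1/4,1/4]$. Put $\zeta_t=h^2\chi(\cdot-t/h)\in E_0$ and $\psi=(\chi*\chi)(\cdot-1/2)$. Then $\zeta'=A_0\zeta$, the curve $\zeta$ is bounded in $C^2$, and $\psi$ is a smooth density supported in $[0,1]$. For $\xi=(\xi_k)_{0\le k<1/h}$, define a bounded functional on $E$ by
\[
\Lambda_\xi f=h^{\alpha-2}\sum_k\xi_k\big\langle f,\chi(\cdot-k-1/2)\big\rangle .
\]
It vanishes on $E_0^\perp$. The function $\Lambda_\xi\zeta_t=h^\alpha\sum_k\xi_k\psi(t/h-k)$ is bounded in $C^\alpha$, uniformly in $h$ and $\xi$.

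Modify the reference model by taking
\[
Af=A_0f+(\Lambda_\xi f)e_d,\qquad r_0=\zeta_0,\qquad\phi=\zeta,\qquad\sigma^1\equiv e_1+\theta e_d .
\]
Here $A$ is a bounded perturbation of a generator, $\phi$ depends on neither $\xi$ nor $\theta$, and $g_t=(\Lambda_\xi\zeta_t)e_d$. These models form a regular class as $\theta\to0$. Passing from $0$ to $\theta$ moves both $\cQ$ and $\cN$ by an amount $\asymp\theta$.

For random $\xi$, the data have the form in Lemma \ref{hide}, with $f=e_d$, $\nu=1$ and
\[
v_k(t)=h^\alpha\int_0^t\psi(u/h-k)\,du .
\]
The choice $a_k=h^{-1-\alpha}(B^1_{(k+1)h}-B^1_{kh})$ satisfies \eqref{track}, and the residual vanishes at the multiples of $h$. With $h=1/n$, we may therefore take $\theta=cn^{-1-\alpha}$. With $h=\delta^{2/(3+2\alpha)}$, we may take $\theta=c\delta^\kappa$.

\medskip
\noindent\textit{Step 3: Unknown $\phi$.} The models in Steps 1 and 2 also have $A\phi$ bounded in $C^\alpha$, which gives the terms $N^{1-s}$ and $n^{-1-\alpha}$ in (b). For the remaining term, take the loadings \eqref{cube}, independent copies $\xi^1,\dots,\xi^J$ of $\xi$, and
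\[
Af=A_0f+J^{-1/2}\sum_j(\Lambda_{\xi^j}f)f_j,\qquad r_0=\zeta_0,\qquad\phi_t=\zeta_t+J^{-1/2}\sum_jf_j\int_0^t\Lambda_{\xi^j}\zeta_u\,du .
\]
Then $A\phi=\phi'$ is bounded in $C^\alpha$, because the $f_j$ are orthonormal. To compare neighbours which differ in coordinate $j$, apply Lemma \ref{hide} with $f=f_j$ and $\nu=J^{-1/2}$. With $\eta=\delta J^{3/2}$, this gives
\[
H^2\lesssim\theta^2J\big(h^{-2-2\alpha}+h\eta^{-2}\big).
\]
Taking $h=\eta^{2/(3+2\alpha)}$ shows that $\min\{\eta^\kappa,J^{1-s}\}$ is a lower rate. If $\delta^{-2\kappa/(2s-2+3\kappa)}\le N$, we choose $J$ of this order. Otherwise the middle term of \eqref{rateU} is at most $N^{1-s}$.

\medskip
\noindent\textit{Step 4: The term $n^{-1/2}+\delta^{2/5}$.} Write the reference solution as a linear map $\mathcal Y(B)$ of the driving path. Multiplying all the $\sigma^j$ by $\sqrt{1+\theta}$ gives the solution $\mathcal Y(\sqrt{1+\theta}B)$ and changes $Q$ by an amount $\asymp\theta$. On the time grid, the two solutions are centred Gaussian vectors of dimension at most $nd$ with proportional covariances. So $H^2\lesssim n\theta^2$, which gives $n^{-1/2}$.

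We may now assume that $h:=\delta^{4/5}\ge1/n$. Let $\widetilde B$ consist of independent $p$-dimensional Brownian bridges on the intervals $[kh,(k+1)h]$, independent of $B$. Give the reference model the error $\sqrt\theta\,\mathcal Y(\widetilde B)$, and give the rescaled model no error. The covariances of $\widetilde B$ are at most $h$ and vanish between different intervals. Every covariance involving an iterated integral of $\widetilde B$ is $O(h^2)$. Thus (H2) holds as soon as $\theta h^2\le\delta^2$.

The processes $B+\sqrt\theta\widetilde B$ and $\sqrt{1+\theta}B$ have bridges of the same law on these intervals, independent of their increments over the intervals. They differ only in the variances of $O(1/h)$ increments. Hence $H^2\lesssim\theta^2/h$, and we may take $\theta=c\delta^{2/5}$.
\end{proof}

\subsection{Known generator}
Step 2 above relies on $A$ being unknown. The next result shows that an unknown Lipschitz $F$ creates the same obstruction by itself. In particular, more smoothness of $g$ than $\alpha=1/2$ does not in general improve the rate.

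\begin{theorem}\label{lower2}
Let $p\ge3$ and $d=p+1$. There is a regular class with $A=0$, $\phi=0$, constant $\sigma^j$, independent Gaussian errors and one fixed minimal space $V$ of smooth functions, over which $n^{-3/2}+\delta^{3/4}$ is a lower rate for $\cQ$ and for $\cN$.
\end{theorem}
\begin{proof}
In the reference model, replace $\sigma^1$ by $e_1+\theta e_d$. The last coordinate becomes $\int_0^tB^p_udu+\theta B^1_t$. Given the values of $B$ on the time grid, its increments are independent Gaussian variables of variance $1/(12n^3)$. The parameter $\theta$ shifts their means by $\theta(B^1_{(i+1)/n}-B^1_{i/n})$. Hence $H^2\lesssim\theta^2n^3$, which gives the term $n^{-3/2}$.

Next, let $h=\delta^{1/2}$ and $\psi(y)=\min\{1,(3-|y|)_+\}$ for $y\in\R^3$. Add to $F$ the map
\[
f\mapsto h^{1/2}\sum_{k\in\mathbb Z^3}\xi_k\,\psi\big(h^{-1/2}(\langle f,e_j\rangle)_{j\le3}-k\big)\,e_d .
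\]
This map is $O(h^{1/2})$ and has a bounded Lipschitz constant, so the class is regular. The space $V$ remains minimal: any generator contains the $\sigma^j$, and also $e_d=\lim_{t\to\infty}(F(te_p)-F(0))/t$. The data have the form in Lemma \ref{hide}, with $f=e_d$, $\nu=1$ and
\begin{equation}\label{vk}
v_k(t)=h^{1/2}\int_0^t\psi\big(h^{-1/2}(B^1_u,B^2_u,B^3_u)-k\big)du .
\end{equation}
By Proposition \ref{tracking} in the Appendix, \eqref{track} holds with $\alpha=1/2$. Therefore $H^2\lesssim\theta^2(h^{-3}+h\delta^{-2})\asymp\theta^2\delta^{-3/2}$, and we may take $\theta=c\delta^{3/4}$.
\end{proof}

\begin{remark}
The proof uses the transience of Brownian motion in dimension three. For $p\le2$, the term $\delta^{3/4}$ is optimal by Theorem \ref{lower}, but we do not know whether it remains so when $A$ is known.
\end{remark}

\section{Appendix: Tracking a Brownian path by occupation integrals}
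Let $W$ be a Brownian motion in $\R^3$. For an integer $i\ge0$, let $y_i\in\mathbb Z^3$ be the lattice point nearest to $W_i$, so that $|W_i-y_i|<1$. Call $i$ \emph{confined} to an interval $I$ if $i\in I$ and $|W_u-y_i|\ge3$ for all times $u\notin I$. Let $R_j$ be the least integer $R\ge1$ such that some integer is confined to $[j,j+R]$.

\begin{lemma}\label{tail}
For every integer $q\ge1$, we have $\sup_j\PP(R_j>R)\lesssim R^{-q/4}$.
\end{lemma}
\begin{proof}
Take $R$ large, and put $j_i=j+i\lfloor R/(2q)\rfloor$ for $0\le i\le2q$. Call $i\ge1$ bad if $W_{j_i}$ lies within distance $R^{1/4}$ of one of $W_{j_0},\dots,W_{j_{i-1}}$. Given the path up to time $j_{i-1}$, this has probability $O(R^{3/4}R^{-3/2})$. So, outside an event of probability $O(R^{-3q/4})$, at least $q+1$ indices are not bad. At most one of the corresponding points lies within distance $R^{1/4}/2$ of $W_{j+R}$. We can therefore select $q$ points $W_{j_i}$ at distance at least $R^{1/4}/2$ from each other and from both $W_j$ and $W_{j+R}$. The selection depends only on the increments of $W$ on $[j,j+R]$.

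Given these increments, $(W_{j-u}-W_j)_{0\le u\le j}$ and $(W_{j+R+u}-W_{j+R})_{u\ge0}$ are independent Brownian motions. If $R_j>R$, each of the $q$ balls of radius $4$ around the selected points is visited before time $j$ or after time $j+R$. A Brownian motion in $\R^3$ started at distance $x>4$ from the centre of such a ball hits it with probability $4/x$. Fix an assignment of the balls to the two motions, and the order of their first visits. By the strong Markov property, this has probability $O(R^{-q/4})$. The number of assignments and orders depends only on $q$.
\end{proof}

\begin{proposition}\label{tracking}
For $0<h\le1$, the functions \eqref{vk} admit coefficients $a_k$ which satisfy \eqref{track} with $\alpha=1/2$.
\end{proposition}
\begin{proof}
Take $W_u=h^{-1/2}(B^1_{hu},B^2_{hu},B^3_{hu})$ for $u\ge0$. Let $j^*$ be the first integer confined to $[j,j+R_j]$, and put
\[
k(j)=y_{j^*},\qquad O_j=\int_0^\infty\psi(W_v-k(j))\,dv,\qquad\Phi_j(u)=\frac1{O_j}\int_0^u\psi(W_v-k(j))\,dv .
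\]
The function $\Phi_j$ takes values in $[0,1]$, vanishes on $[0,j]$ and equals one on $[j+R_j,\infty)$.

Let $\tau_i$ be the time that $W$ takes, after time $i$, to move a unit distance from $W_i$. It has negative moments of all orders. Since $\psi=1$ on the ball of radius $2$,
\[
O_j^{-1}\le\tau_{j^*}^{-1}\le\sum_{i\ge0}\tau_{j+i}^{-1}\mathbf 1_{\{R_j\ge i\}} .
\]
By H\"older's inequality and Lemma \ref{tail}, all moments of $O_j^{-1}$ are bounded uniformly in $j$.

Let $\Delta_j=W^1_{j+1}-W^1_j$, and define
\[
a_k=\frac1h\sum_{0\le j<1/h}\frac{\Delta_j}{O_j}\mathbf 1_{\{k(j)=k\}} .
\]
If $j\le j'$ and $k(j)=k(j')$, then $W$ is within distance one of $k(j)$ at some time not earlier than $j'$. This forces $R_j\ge j'-j$. By the Cauchy--Schwarz inequality and Lemma \ref{tail},
\[
\E\sum_ka_k^2\lesssim h^{-2}\sum_{0\le j\le j'<1/h}\PP(R_j\ge j'-j)^{1/2}\lesssim h^{-3}.
\]
Finally, for $t=hu\le1$ we have $\sum_ka_kv_k(t)=h^{1/2}\sum_{j<u}\Delta_j\Phi_j(u)$. Therefore
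\[
h^{-1/2}\Big|B^1_t-\sum_ka_kv_k(t)\Big|\le\big|W^1_u-W^1_{\lceil u\rceil}\big|+\sum_{j<u}|\Delta_j|\mathbf 1_{\{R_j>u-j\}} .
\]
The $\LL^2$ norm of the right-hand side is at most a constant times $1+\sum_{j<u}\PP(R_j>u-j)^{1/4}$, which is bounded by Lemma \ref{tail}.
\end{proof}

\end{document}
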